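# Sharp High Probability Guarantees for Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term in the sample complexity of constant-step *random reshuffling* (RR) on smooth nonconvex sums of $n$ functions. Existing bounds for reaching an $\varepsilon$-stationary point have leading term $\sqrt n\,L\sigma\Delta\varepsilon^{-3}$, with an extra logarithmic factor in high probability. Here $L$ is the largest smoothness constant of a component, $\sigma^2$ is the gradient variance, and $\Delta$ is the initial gap. For the same algorithm and the same problems, we prove a high probability bound with leading term
$$
\big(\sqrt n\,L_f+\sqrt{LM}\big)\,\sigma\Delta\,\varepsilon^{-3},
$$
where $L_f$ is the smoothness constant of the average and $M$ is the mean-square smoothness constant. This term has no logarithm and does not depend on the confidence level. It improves even the known in-expectation term, by a factor of up to $n^{3/4}$. We also prove a matching lower bound for every admissible triple $(L_f,M,L)$ and every constant step size.

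## 1 Introduction

We consider the problem
$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2,\tag{1}
$$
with smooth, possibly nonconvex components. RR visits the components in a fresh random order in each epoch and takes one gradient step on each of them; see Algorithm 1.

**Algorithm 1: RR**

> **Input:** $x_0\in\mathbb R^d$, step size $\alpha$, number of epochs $T$.
> For $t=0,\dots,T-1$:
> 1. Draw an independent uniform permutation $\pi_t$ of $[n]$ and set $x_t^0=x_t$.
> 2. For $k=1,\dots,n$, set $x_t^k=x_t^{k-1}-\alpha\nabla f_{\pi_t(k)}(x_t^{k-1})$.
> 3. Set $x_{t+1}=x_t^n$.

Three smoothness constants are commonly attached to (1): the constant $L_f$ of the average, the mean-square constant $M$, and the largest constant $L$ of a component. They satisfy $L_f\le M\le L$ and can differ by powers of $n$. Our goal is to find the combination of them that governs a single run of RR.

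### 1.1 Related Works and Motivations

**Complexity bounds in expectation.** For nonconvex problems, Mishchenko, Khaled and Richtárik [10] and Nguyen et al. [12] obtain the complexity
$$
\mathcal O\big(nL\Delta\varepsilon^{-2}+\sqrt n\,L\sigma\Delta\varepsilon^{-3}\big).\tag{2}
$$
The recent survey [3] lists (2) as the best known bound and records no RR-specific lower bound in this setting. Koloskova et al. [6] remove $n$ from the first term at the price of a larger stochastic term. For convex components, Cai, Lin and Diakonikolas [1] and Liu [8] prove bounds with finer smoothness constants.

**High probability bounds.** The closest work is that of Yu and Li [16]. With probability $1-\delta$, they bound the average squared gradient norm by
$$
\mathcal O\big(\max\{T^{-1},\ n^{-1/3}T^{-2/3}\log^{2/3}(8nT/\delta)\}\big),
$$
which matches (2) up to a logarithm. They leave the removal of that logarithm to future work.

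**Stability arguments and lower bounds.** Nagaraj, Jain and Netrapalli [11] and Sherman, Koren and Mansour [15] control the bias of sampling without replacement by exchanging two indices. In a study of strongly convex averages, J. Li [7, Lemma 4.8] bounds the *mean* error caused by the dependence between the current index and a linearized iterate by $\mathcal O(\alpha L\sigma)$. The second-moment bound on the epoch error in [7] remains of order $\alpha^2nL^2\sigma^2$. Lower bounds for convex and strongly convex problems appear in [14, 13, 2].

**Motivations.** The complexity of SGD with replacement involves only $L_f$ [5], whereas (2) multiplies $\sqrt n$ by the much larger $L$. This happens because the usual analysis bounds the $n$ gradient errors of an epoch one at a time, which discards any cancellation among them. We ask how much cancellation survives the dependence created by reshuffling.

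### 1.2 Main Contributions

**High probability sample complexity.** Theorem 2.7 shows that
$$
\mathcal O\left(\frac{nL\Delta}{\varepsilon^2}+\frac{(\sqrt nL_f+\sqrt{LM})\,\sigma\Delta}{\varepsilon^3}+\frac{\sigma^2\log(2/\delta)}{\varepsilon^2}\right)
$$
gradient evaluations suffice with probability $1-\delta$. In the first term, $nL$ can also be replaced by $nM$ plus $L$ times a logarithm. No convexity, Hessian regularity or tail condition is needed.

The main step is Lemma 2.3. It compares an inner iterate with a virtual gradient *ascent* step on the unused components, and this comparison produces the geometric mean $\sqrt{LM}$. Its treatment of cross terms adapts to permutations an idea that Feldman and Vondrák [4] used for independent samples.

**Matching lower bound.** Theorem 3.3 shows that the $\varepsilon^{-3}$ term is optimal for constant-step RR in all of its parameters. In particular, when $L_f=M=L$, our gain over [16] is the removal of the logarithm, and no further gain in that term is possible.

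## 2 High Probability Sample Complexity Guarantees

**Assumption 2.1.** *Each $f_i$ has a lower bound $\bar f_i$. There are constants $0<L_f\le M\le L\le\sqrt nM$ such that $\nabla f$ is $L_f$-Lipschitz, every $\nabla f_i$ is $L$-Lipschitz, and*
$$
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le M^2\|x-y\|^2\qquad\text{for all }x,y.
$$

This covers exactly the problems treated in [16], since one may always take $L_f=M=L$. The ordering is no restriction, because the smallest valid constants obey it.

Let $\bar f=\inf f$, and fix $\Delta,\sigma>0$ such that
$$
f(x_0)-\bar f\le\Delta,\qquad \frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2\quad\text{whenever } f(x)\le\bar f+2\Delta.\tag{3}
$$
Such numbers always exist. For any positive $F\ge f(x_0)-\frac1n\sum_i\bar f_i$, the standard inequality $\|\nabla f_i\|^2\le2L(f_i-\bar f_i)$ shows that $\Delta=F$ and $\sigma^2=6LF$ satisfy (3).

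Given $T\ge1$ and $\delta\in(0,1)$, define
$$
K=\sqrt n\,L_f+\sqrt{LM},\qquad \Lambda=\min\{nL,\ nM+L\log(2T/\delta)\}.
$$
Note that $\Lambda\ge nM$ and $\sqrt nK\le2nM$.

### 2.1 The Error of One Epoch

Fix a point $x$ with $f(x)\le\bar f+2\Delta$. Consider one epoch with uniform permutation $\pi$ and inner iterates $y_0=x,y_1,\dots,y_n$. Put
$$
G=\|\nabla f(x)\|,\qquad u_i=\nabla f_i(x)-\nabla f(x),\qquad S_k=\sum_{i\le k}u_{\pi(i)},
$$
$$
b_k=\nabla f_{\pi(k)}(y_{k-1})-\nabla f_{\pi(k)}(x),\qquad e=\frac1n\sum_{k=1}^nb_k.
$$
Then
$$
y_k-x=-\alpha k\nabla f(x)-\alpha S_k-\alpha\sum_{i\le k}b_i,\qquad y_n=x-\alpha n(\nabla f(x)+e).\tag{4}
$$

We center the components by setting $h_i(y)=f_i(y)-f(y)-\langle u_i,y\rangle$ and $\varphi_i=\nabla h_i$. Then $\sum_ih_i\equiv0$, $\varphi_i(x)=0$, and $\varphi_i$ is $2L$-Lipschitz. Since a variance is at most a second moment, the $\varphi_i$ satisfy the mean-square bound with the same $M$. Moreover,
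$$
e=\frac1n\sum_{k=1}^n\big(\nabla f(y_{k-1})-\nabla f(x)\big)+\frac1n\sum_{k=1}^n\varphi_{\pi(k)}(y_{k-1}).\tag{5}
$$

For a vector-valued function $Y$ of $\pi$, write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Let $Y^{ij}$ be its value after the entries of $\pi$ in positions $i$ and $j$ are exchanged, and let $D_{ij}Y=Y-Y^{ij}$. An exchange is a measure-preserving involution. Hence $D_{ij}$ is self-adjoint for $\mathbb E\langle\cdot,\cdot\rangle$ and has norm at most $2$. The operators of disjoint pairs commute.

Call $Y$ *$k$-predictable* if it depends only on $\pi(1),\dots,\pi(k-1)$. The weights $w_k=\sqrt{n/(n-k+1)}$ satisfy
$$
\sum_{k=1}^nw_k\le2n,\qquad\sum_{k=1}^nw_k^{3/2}\le4n.\tag{6}
$$
Let $(g_i)$ be either $(\nabla f_i)$ or $(\varphi_i)$. For $k$-predictable $Y,Y'$ and $q\ge k$, we have
$$
\|g_{\pi(q)}(Y)-g_{\pi(q)}(Y')\|_2\le w_kM\|Y-Y'\|_2,\tag{7}
$$
$$
\|D_{ij}[g_{\pi(q)}(Y)]\|_2\le\sqrt2\,w_kM\|D_{ij}Y\|_2\qquad\text{if }q\notin\{i,j\}.\tag{8}
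$$
Inequality (7) holds because, given the first $k-1$ entries, $\pi(q)$ is uniform on $n-k+1$ indices. For (8), the case $i,j\ge k$ is trivial and the case $i,j<k$ follows from (7). If $i<k\le j$, condition also on $\pi(j)$. This fixes $Y$ and $Y^{ij}$, and leaves $\pi(q)$ uniform on $n-k\ge(n-k+1)/2$ indices.

**Lemma 2.2** (stability). *Suppose $\alpha nM\le1/8$ and let $\beta=8\alpha(\sigma+\sqrt nG)$. For all $i,j,k$,*
$$
\|y_k-x\|_2\le\sqrt n\,\beta,\qquad\|D_{ij}y_k\|_2\le\beta.
$$

*Proof.* Write $\varsigma=\sigma+\sqrt nG$ and $R=\max_k\|y_k-x\|_2$. Since $\sum_i u_i=0$, the cross terms in $\mathbb E\|S_k\|^2$ are nonpositive, so $\|S_k\|_2\le\sqrt n\sigma$. By (4), (6) and (7), $R\le\alpha\sqrt n\varsigma+2\alpha nMR$. Thus $R\le2\alpha\sqrt n\varsigma$, which gives the first claim. Using $L\le\sqrt nM$, we also obtain
$$
\|\nabla f_{\pi(k)}(y_{k-1})\|_2\le G+\sigma+LR\le\tfrac54\varsigma.
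$$

Let $d_k=\|D_{ij}y_k\|_2$, so that $d_0=0$. For $k\in\{i,j\}$, the last display gives $d_k\le d_{k-1}+\frac52\alpha\varsigma$. For every other $k$, (8) gives $d_k\le(1+\sqrt2\alpha w_kM)d_{k-1}$. Therefore $d_k\le5\alpha\varsigma\exp(2\sqrt2\alpha nM)\le8\alpha\varsigma$. ∎

A single summand $\varphi_{\pi(k)}(y_{k-1})$ in (5) can have size $M\sqrt n\beta$. The next lemma gives a much smaller bound on its conditional mean, for all but the last few $k$.

**Lemma 2.3** (decoupling). *Let $Y$ be $k$-predictable, with $\|Y-x\|_2\le\sqrt n\beta$ and $\|D_{ij}Y\|_2\le\beta$ for all $i,j$. Let $N=n-k+1$ and $U=\mathbb E[\varphi_{\pi(k)}(Y)\mid\pi(1),\dots,\pi(k-1)]$. Then*
$$
\|U\|_2\le\sqrt{LM}\,\beta\,\big(19w_k^{3/2}+12nN^{-3/2}\big).
$$

*Proof.* For $k=1$ we have $U=0$, so let $k\ge2$. Write $w=w_k$ and $Z_q=\varphi_{\pi(q)}(Y)$ for $q\ge k$. Define
$$
H(y)=\frac1N\sum_{q\ge k}h_{\pi(q)}(y).
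$$
The function $H$ is determined by the first $k-1$ entries of $\pi$, and $U=\nabla H(Y)=\frac1N\sum_{q\ge k}Z_q$. By Cauchy–Schwarz, $\nabla H$ is $wM$-Lipschitz. By (7) and the Lipschitz bound on $\varphi_i$,
$$
\|Z_q\|_2\le\min\{wM,2L\}\sqrt n\beta,\qquad\text{hence}\qquad\|Z_q\|_2^2\le2wLMn\beta^2.\tag{9}
$$
For a family indexed by $l<k\le q$, write $\mathcal A[A_{lq}]=\frac1{nN}\sum_{l<k}\sum_{q\ge k}A_{lq}$. The total weight of this sum is at most $1$.

*Step 1: function values at a stable point.* If $a_1+\dots+a_n=0$, then $\frac1N\sum_{q\ge k}a_q=\mathcal A[a_q-a_l]$. Hence, for any function $V$ of $\pi$,
$$
\mathbb EH(V)=\mathcal A\,\mathbb E\big[h_{\pi(q)}(V)-h_{\pi(l)}(V)\big]=\mathcal A\,\mathbb E\big[h_{\pi(q)}(V)-h_{\pi(q)}(V^{lq})\big].
$$
Since each $h_i$ is $2L$-smooth,
$$
\Big|\mathbb EH(V)-\mathcal A\,\mathbb E\langle\varphi_{\pi(q)}(V),D_{lq}V\rangle\Big|\le L\max_{l<k\le q}\|D_{lq}V\|_2^2.\tag{10}
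$$

*Step 2: a virtual ascent step.* Let $\eta=1/(wM)$ and $Y'=Y+\eta U$. This point is $k$-predictable, and smoothness of $H$ gives
$$
\mathbb EH(Y')-\mathbb EH(Y)\ge\tfrac\eta2\|U\|_2^2.\tag{11}
$$
The point $Y'$ is also stable. In $D_{lq}U=\frac1N\sum_{q'\ge k}D_{lq}Z_{q'}$, apply (8) to the terms $q'\ne q$ and (9) to the term $q'=q$. This gives $\|D_{lq}U\|_2\le wM\beta(\sqrt2+2\sqrt n/N)$, so
$$
\|D_{lq}Y'\|_2\le\beta':=3\beta(1+\sqrt n/N).
$$

We apply (10) to $Y'$ and to $Y$. The first-order terms differ by
$$
\langle\varphi_{\pi(q)}(Y'),D_{lq}Y'\rangle-\langle Z_q,D_{lq}Y\rangle
=\langle\varphi_{\pi(q)}(Y')-Z_q,D_{lq}Y'\rangle+\eta\langle Z_q,D_{lq}U\rangle.
$$
By (7), the first term on the right has expectation at most $\beta'\|U\|_2$. By self-adjointness, the second has expectation $\eta\,\mathbb E\langle D_{lq}Z_q,U\rangle$. With $W=\mathcal A[D_{lq}Z_q]$, inequalities (10) and (11) therefore yield
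$$
\tfrac\eta2\|U\|_2^2\le2L\beta'^2+\beta'\|U\|_2+\eta\|W\|_2\|U\|_2.
$$
Solving this quadratic inequality, and using $w\ge1$ and $M\le L$, we get
$$
\|U\|_2\le2\sqrt{wLM}\,\beta'+2wM\beta'+2\|W\|_2\le4w\sqrt{LM}\,\beta'+2\|W\|_2.\tag{12}
$$

*Step 3: bounding $W$.* Expand $\|W\|_2^2$ as a sum over two pairs $(l,q)$ and $(l',q')$. If the pairs are disjoint, then self-adjointness, commutation and (8) give
$$
\mathbb E\langle D_{lq}Z_q,D_{l'q'}Z_{q'}\rangle=\mathbb E\langle D_{l'q'}Z_q,D_{lq}Z_{q'}\rangle\le2w^2M^2\beta^2.
$$
There are at most $(k-1)Nn$ other terms, so their total weight is at most $1/N$. By (9), each of them is at most $8wLMn\beta^2$. Thus
$$
\|W\|_2^2\le2w^2M^2\beta^2+8w^3LM\beta^2\le10w^3LM\beta^2.
$$
Substituting into (12) and using $w\sqrt n/N=nN^{-3/2}$ proves the lemma. ∎

**Proposition 2.4** (epoch error). *If $\alpha nM\le1/8$, then $\|e\|_2\le10^3\alpha K(\sigma+\sqrt nG)$.*

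*Proof.* By Lemma 2.2, the first average in (5) has $\|\cdot\|_2$-norm at most $\sqrt nL_f\beta$. Let $U_k$ be the conditional mean in Lemma 2.3 for $Y=y_{k-1}$. By (6) and $\sum_{N\ge1}N^{-3/2}\le3$,
$$
\frac1n\sum_k\|U_k\|_2\le112\sqrt{LM}\beta.
$$
The vectors $\varphi_{\pi(k)}(y_{k-1})-U_k$ are martingale differences. By (9) and (6), their average has norm at most
$$
\frac1n\Big(\sum_k2w_kLMn\beta^2\Big)^{1/2}\le2\sqrt{LM}\beta.
$$
Altogether, $\|e\|_2\le114K\beta$. ∎

### 2.2 From One Epoch to a Single Run

Proposition 2.4 is only a second-moment bound. We combine it with a cruder tail bound, whose cost is paid once over the whole run. Let $S_*=\max_k\|S_k\|$.

**Lemma 2.5** (prefix sums). *We have $\mathbb E\exp\big(S_*^2/(64n\sigma^2)\big)\le2$.*

*Proof.* Generate $\pi$ by sorting independent uniform variables $\xi_1,\dots,\xi_n\in[0,1]$. Since $\sum_ju_j=0$,
$$
S_*=\sup_{p\in[0,1]}\Big\|\sum_j(\mathbf 1\{\xi_j\le p\}-p)u_j\Big\|.
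$$
Symmetrization with independent signs $\epsilon_i$, followed by Doob's $L^2$ inequality given $\pi$, yields
$$
\mathbb ES_*\le2\,\mathbb E\max_k\Big\|\sum_{i\le k}\epsilon_iu_{\pi(i)}\Big\|\le4\sqrt n\sigma.
$$
Changing $\xi_j$ changes $S_*$ by at most $\|u_j\|$. The bounded differences inequality [9] therefore gives
$$
\mathbb P(S_*\ge\mathbb ES_*+z)\le\exp\big(-2z^2/(n\sigma^2)\big),\qquad z>0.
$$
Thus $V=(S_*/(\sqrt n\sigma)-4)_+$ satisfies $\mathbb P(V^2>z)\le \exp(-2z)$, and so $\mathbb E\exp(V^2)\le2$. Finally, $S_*^2/(64n\sigma^2)\le\frac12+\frac{V^2}{32}$, and Jensen's inequality bounds the required expectation by $\exp(1/2)\,2^{1/32}<2$. ∎

**Lemma 2.6** (approximate descent). *Suppose $\alpha\Lambda\le10^{-4}$ and let $\theta=n/(2048\sigma^2)$. There is a function $X$ of $\pi$ such that*
$$
\mathbb E\exp\Big(\theta\big(X-\tfrac12G^2-10^7\alpha^2K^2\sigma^2\big)\Big)\le1\tag{13}
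$$
*and, with probability at least $1-\delta/(2T)$,*
$$
f(y_n)\le f(x)-\alpha n\big(\tfrac78G^2-X\big).\tag{14}
$$

*Proof.* Set $\zeta=\min\{\|e\|,S_*/n\}$, $\kappa=\alpha nL_f\le10^{-4}$, and $X=G\zeta+\kappa\zeta^2$.

*Proof of (14).* Let $\lambda_k=\|b_k\|/\|y_{k-1}-x\|$, with $0/0=0$. Then $\lambda_k\in[0,L]$, and its mean given the first $k-1$ entries of $\pi$ is at most $w_kM$. Since $\exp(z)\le1+2z$ on $[0,1]$, successive conditioning and (6) give
$$
\mathbb E\exp\Big(\sum_k\lambda_k/L\Big)\le\exp(4nM/L).
$$
Also, $\sum_k\lambda_k\le nL$ always. By Markov's inequality, $\sum_k\lambda_k\le4\Lambda$ with probability at least $1-\delta/(2T)$.

On this event, (4) shows that $R_*=\max_k\|y_k-x\|$ satisfies $R_*\le\alpha(nG+S_*)+4\alpha\Lambda R_*$. Hence
$$
\|e\|\le4\Lambda R_*/n\le8\alpha\Lambda(G+S_*/n),
$$
which implies $\|e\|\le G/16+\zeta$. By (4) and $L_f$-smoothness,
$$
f(y_n)\le f(x)-\alpha n\Big(\tfrac{15}{16}G^2-G\zeta-\kappa\big((\tfrac{17}{16})^2G^2+\zeta^2\big)\Big).
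$$
This gives (14).

*Proof of (13).* Let $\nu^2=64\sigma^2/n$ and $Q=\zeta^2/\nu^2$. Then $\theta=1/(32\nu^2)$, and $\mathbb E\exp(Q)\le2$ by Lemma 2.5. We claim that for $a\ge0$ and $0\le b\le\frac12$,
$$
\log\mathbb E\exp(a\zeta)\le a\,\mathbb E\zeta+\tfrac32a^2\nu^2,\qquad
\log\mathbb E\exp(bQ)\le2b\,\mathbb EQ+96b^3.\tag{15}
$$
For the first bound, use $\exp(z)\le1+z+\frac12z^2\exp(z)$ for $z\ge0$, together with $a\zeta\le(a^2\nu^2+Q)/2$ and $Q\le\exp(Q/2)$. These give
$$
\mathbb E\exp(a\zeta)\le(1+a\,\mathbb E\zeta+a^2\nu^2)\exp(a^2\nu^2/2).
$$
For the second, use $\exp(z)\le1+2z+z^3\exp(z)$ for $z\ge0$ and $Q^3\le48\exp(Q/2)$.

Now apply Cauchy–Schwarz and (15) with $a=2\theta G$ and $b=\kappa/16$:
$$
\begin{aligned}
\theta^{-1}\log\mathbb E\exp(\theta X)&\le G\,\mathbb E\zeta+\tfrac3{32}G^2+2\kappa\,\mathbb E\zeta^2+\tfrac38\nu^2\kappa^3\\
&\le\tfrac14G^2+3\,\mathbb E\zeta^2+\nu^2\kappa^2.
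\end{aligned}
$$
Here $\nu^2\kappa^2\le64\alpha^2K^2\sigma^2$. Proposition 2.4 and $\alpha\sqrt nK\le2\alpha\Lambda$ give
$$
3\,\mathbb E\zeta^2\le6\cdot10^6\alpha^2K^2(\sigma^2+nG^2)\le6\cdot10^6\alpha^2K^2\sigma^2+\tfrac14G^2.
$$
This proves (13). ∎

We can now prove the main result.

**Theorem 2.7.** *Suppose that Assumption 2.1 and (3) hold, and run RR with*
$$
\alpha=10^{-4}\min\left\{\frac1\Lambda,\ \Big(\frac{\Delta}{nTK^2\sigma^2}\Big)^{1/3},\ \frac{\Delta}{\sigma^2\log(2/\delta)}\right\}.
$$
*Then, with probability at least $1-\delta$,*
$$
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le6\cdot10^4\max\left\{\frac{\Lambda\Delta}{nT},\ \Big(\frac{K\sigma\Delta}{nT}\Big)^{2/3},\ \frac{\sigma^2\log(2/\delta)}{nT}\right\}.\tag{16}
$$
*For $\varepsilon^2\le L_f\Delta$, the left-hand side is therefore at most $\varepsilon^2$ with a budget of*
$$
nT=\mathcal O\left(\max\left\{\frac{\Lambda_\varepsilon\Delta}{\varepsilon^2},\ \frac{(\sqrt nL_f+\sqrt{LM})\sigma\Delta}{\varepsilon^3},\ \frac{\sigma^2\log(2/\delta)}{\varepsilon^2}\right\}\right)\tag{17}
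$$
*gradient evaluations. Here $\Lambda_\varepsilon=\min\{nL,\ nM+L\log(2L\Delta/(\varepsilon^2\delta))\}$, and $\mathcal O$ hides only an absolute constant.*

*Proof.* Let $\tau$ be the first $t\le T$ with $f(x_t)>\bar f+2\Delta$, with $\tau=\infty$ if there is none. In each epoch $t<\min\{\tau,T\}$, Lemma 2.6 applies conditionally on the past. Denote its variables by $G_t$ and $X_t$. By (13),
$$
\exp\Big(\theta\sum_{t<\min\{m,\tau\}}\big(X_t-\tfrac12G_t^2-10^7\alpha^2K^2\sigma^2\big)\Big),\qquad m=0,\dots,T,
$$
is a nonnegative supermartingale starting at $1$. Its final value is thus at most $2/\delta$ with probability at least $1-\delta/2$. Also, with probability at least $1-\delta/2$, (14) holds in every epoch $t<m:=\min\{\tau,T\}$.

On the intersection of these two events, summing (14) gives
$$
f(x_m)-\bar f+\frac{3\alpha n}8\sum_{t<m}G_t^2\le\Delta+10^7\alpha^3nTK^2\sigma^2+2048\,\alpha\sigma^2\log(2/\delta)\le2\Delta.
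$$
This rules out $\tau\le T$. Hence $m=T$ and $\frac1T\sum_{t<T}G_t^2\le6\Delta/(\alpha nT)$, which is (16).

For (17), only the term $L\log(2T/\delta)$ in $\Lambda$ needs attention. It requires $nT\ge A\log(2T/\delta)$, where $A$ is an absolute multiple of $L\Delta/\varepsilon^2$. Since $\log(2T/\delta)\le nT/(2A)+\log(4A/\delta)$, it suffices that $nT\ge2A\log(4A/\delta)$. ∎

**Remark**

- *Removal of the logarithm.* Take $L_f=M=L$, $\Delta=F$ and $\sigma^2=6LF$. Then (16) gives
$$
\mathcal O\left(LF\max\left\{\frac1T,\ \frac1{n^{1/3}T^{2/3}},\ \frac{\log(2/\delta)}{nT}\right\}\right).
$$
This settles the question left in [16]. The confidence level costs nothing as long as $\log(2/\delta)\le n+n^{2/3}T^{1/3}$.

- *Polynomial gain.* The leading term improves on (2) by a factor of order $\min\{L/L_f,\sqrt{nL/M}\}$. For example, let $f_i(x)=\ell_i(\langle a_i,x\rangle)$ with $\ell_i\ge0$, $|\ell_i''|\le1$, $\|a_i\|^2=d$ and $\frac1n\sum_ia_ia_i^\top=I$. Then $(L_f,M,L)=(1,\sqrt d,d)$ is admissible, and $\sqrt n\,d$ is replaced by $\sqrt n+d^{3/4}$. For $d$ of order $n$, the gain is of order $n^{3/4}$.

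- *Cancellation alone suffices.* Even if $M=L$, the $\varepsilon^{-3}$ term is $\mathcal O(L\sigma\Delta\varepsilon^{-3})$ once $L_f\le L/\sqrt n$. It then has no dependence on $n$.

## 3 Matching Lower Bound

We now show that both summands of $K$ are necessary. A small step size makes slow progress along a gentle slope, while a larger one can be blocked forever.

Throughout, $C$ denotes absolute constants, $C_1$ is a sufficiently large absolute constant, and $c$ is a sufficiently small one, chosen last. Fix $n\ge2$, $0<L_f\le M\le L\le\sqrt nM$, $\Delta,\sigma>0$, and
$$
0<\varepsilon\le c\min\{\sigma/n,\sqrt{L_f\Delta}\}.\tag{18}
$$

### 3.1 Two Blocking Instances

We write points as $x=(s,z)$ with $s\in\mathbb R$, and start from $x_0=0$. Let $s_*=\Delta/(3\varepsilon)$ and define a slope $a$ by
$$
a(0)=0,\qquad a'(s)=-2\varepsilon\min\{1,(2-s/s_*)_+\}.
$$
Then $\inf a=-\Delta$, $a'\ge-2\varepsilon$ everywhere, and $a'=-2\varepsilon$ on $(-\infty,s_*]$. The Lipschitz constant of $a'$ is $6\varepsilon^2/\Delta\le L_f/2$.

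Call an instance *blocking for $\alpha$* if it has the following properties:

- It satisfies the three smoothness bounds with constants $\frac34L_f,\frac34M,\frac34L$.
- Its initial gap is at most $\Delta$, and its gradient variance is at most $\sigma^2$ everywhere.
- RR with step size $\alpha$ has $\|\nabla f(x_t)\|\ge2\varepsilon$ for all $t$ and all permutations.

The components will be made bounded below in Section 3.2. Both constructions use the following observation, for some $r>0$.

**(B)** *Suppose that within every epoch $s$ stays within $r/2$ of its starting value. Suppose also that $s_{t+1}\le s_t$ whenever all inner iterates of epoch $t$ have $|s|\le r$. Then $s_t\le0$ for all $t$.*

This follows by induction: use the second condition if $s_t\in[-r/2,0]$, and the first if $s_t<-r/2$.

The first instance turns the excursion within an epoch into a bias through a nonquadratic objective. Rajput et al. [13] used this mechanism for strongly convex problems.

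**Lemma 3.1.** *If $\alpha\ge C_1\varepsilon/(\sqrt nL_f\sigma)$, there is a blocking instance for $\alpha$.*

*Proof.* Let $r=\alpha\sigma\sqrt n/16$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $(u,v)\in\mathbb R\times\mathbb R^n$, let
$$
\Phi(u,v)=4(1+\sin u)\chi(\|v\|)+2\big(\sqrt{1+\|v\|^2}-1\big).
$$
Define
$$
f(s,z)=a(s)+2\varepsilon r\,\Phi(s/r,z/r),\qquad f_i(s,z)=f(s,z)+\sigma\Big(z_i-\frac1n\sum_jz_j\Big).
$$

The gradient and Hessian of $\Phi$ have norm at most $C$. So $f$ and all $f_i$ have smoothness constant at most $L_f/2+C\varepsilon/r\le\frac34L_f$. The gap condition holds because $\Phi\ge0=\Phi(0,0)$. The variance is at most the second moment of the vectors $\sigma\mathbf e_i$, which is $\sigma^2$.

Every point with $s\le0$ has $\|\nabla f\|\ge2\varepsilon$. Indeed, $\partial_sf=-2\varepsilon$ if $\|z\|\le r$, and otherwise the radial derivative in $z$ is at least $2\sqrt2\varepsilon$. It remains to verify (B).

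The total displacement caused by $\nabla f$ in one epoch is at most $C\alpha n\varepsilon\le r/2$, by (18). This gives the first condition.

Over $m$ consecutive steps of an epoch, the linear terms move $z$ by exactly $\alpha\sigma\sqrt{m(n-m)/n}$, whatever the order. This exceeds $5r$ when $n/8\le m\le7n/8$. Hence any two indices $k\in\{0,\dots,n-1\}$ with $\|z_t^k\|<2r$ are at cyclic distance less than $n/8$. There are thus at most $2\lfloor n/8\rfloor+1\le n/2$ such indices.

When $|s|\le r$, we have $\cos(s/r)\ge1/2$. So $\partial_sf\ge-2\varepsilon$ at these indices and $\partial_sf\ge2\varepsilon$ at all others. The sum over the epoch is nonnegative, which is the second condition. ∎

In the second instance the objective is just the slope, and the bias comes entirely from the components.

**Lemma 3.2.** *If $\alpha\ge C_1\varepsilon/(\sqrt{LM}\sigma)$, there is a blocking instance for $\alpha$.*

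*Proof.* Put $p=\lfloor n/2\rfloor$, $b=\alpha\sigma/2$, $\rho=\sqrt{L/M}\in[1,n^{1/4}]$ and $r=\rho b$. Fix three smooth functions, each bounded by $1$ in absolute value:

- $\chi$ is odd, vanishes on $[0,\frac13]$, and equals $1$ on $[\frac23,\infty)$.
- $\psi$ is even and compactly supported, equals $1$ on $[\frac13,\frac23]$, and vanishes near $0$ and $1$.
- $\omega$ equals $1$ near $0$ and vanishes on $[1,\infty)$.

For $(u,v)\in\mathbb R\times\mathbb R^p$, define
$$
P(v)=\sum_{l=1}^p\psi(v_l)^2,\qquad\Psi(u,v)=\rho\sin(u/\rho)\,\omega\big(P(v)/\rho^2\big),\qquad\Phi_j(u,v)=\Psi(u,v)\chi(v_j).
$$
The components come in pairs:
$$
f_{j,\pm}(s,z)=a(s)\pm\Big(\frac\sigma2z_j+12\varepsilon b\,\Phi_j(s/b,z/b)\Big),\qquad j\in[p].
$$
If $n$ is odd, add one component equal to $a(s)$. The average is $f=a(s)$.

*Parameters.* All $\Phi_j$ vanish on the open set $\{P>\rho^2\}$, so consider a point with $P\le\rho^2$. There $\|\nabla P\|\le C\sqrt P\le C\rho$ and $\|\nabla^2P\|\le C$. Consequently,
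$$
|\Psi|\le\rho,\qquad\|\nabla\Psi\|\le C,\qquad\|\nabla^2\Psi\|\le C/\rho.
$$
The set $J=\{j:|v_j|\in[\frac13,\frac23]\}$ has at most $P\le\rho^2$ elements, and $\chi'(v_j)=\chi''(v_j)=0$ for $j\notin J$. For a unit vector $g$, with $g_j$ its coordinate along $v_j$, the product rule gives
$$
\|\nabla^2\Phi_j\,g\|\le C\big(\rho^{-1}+\mathbf 1\{j\in J\}+\rho|g_j|\big).
$$
Since $\rho^4\le n$, it follows that
$$
\max_j\|\nabla^2\Phi_j\|\le C\rho,\qquad\frac2n\sum_j\|\nabla^2\Phi_j\,g\|^2\le C\Big(\frac1{\rho^2}+\frac{\rho^2}n\Big)\le\frac C{\rho^2}.
$$

By hypothesis, $\varepsilon/b\le2\sqrt{LM}/C_1$. Integrating along segments, the component smoothness constant is at most $L_f/2+C\rho\varepsilon/b\le\frac34L$. Likewise, the mean-square constant is at most $L_f/2+C\varepsilon/(\rho b)\le\frac34M$. Finally, $\|\nabla f_{j,\pm}-\nabla f\|\le\sigma/2+C\rho\varepsilon\le\sigma$ by (18).

*Dynamics.* Near any $v\in\{0,\pm1\}^p$, each $\chi(v_j)$ is constant and $\omega(P/\rho^2)=1$. Thus, at $z\in\{0,\pm b\}^p$, a step on $f_{j,\pm}$ changes $z$ by exactly $\mp b\,\mathbf e_j$. By induction, $z$ stays in this set and equals $0$ at the start of every epoch.

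Suppose the first member of pair $j$ used in an epoch has sign $\epsilon$. It sees $z_j=0$, has $s$-derivative $a'(s)$, and sets $z_j=-\epsilon b$. The second member then has $s$-derivative
$$
a'(s)-12\epsilon\varepsilon\cos(s/r)\chi(-\epsilon)=a'(s)+12\varepsilon\cos(s/r).
$$
Hence $s$ moves by at most $14\alpha n\varepsilon\le r/2$ in an epoch, by (18). If $|s|\le r$ throughout the epoch, the $s$-derivatives sum to at least $-2n\varepsilon+6p\varepsilon\ge0$. By (B), $s_t\le0$ for all $t$, so $\|\nabla f(x_t)\|=2\varepsilon$. ∎

### 3.2 The Lower Complexity Result

**Theorem 3.3.** *Let the parameters satisfy (18). For every $\alpha>0$ and every $T$ with*
$$
nT\le c\,\frac{(\sqrt nL_f+\sqrt{LM})\,\sigma\Delta}{\varepsilon^3},
$$
*there is a problem of dimension at most $n+1$, satisfying Assumption 2.1 and (3), on which RR with step size $\alpha$ has*
$$
\min_{0\le t\le T}\|\nabla f(x_t)\|\ge2\varepsilon
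$$
*for every sequence of permutations.*

*Proof.* Suppose first that $\alpha\le2C_1\varepsilon/(K\sigma)$, and take $f_i=a$ for all $i$. For $c\le1/(12C_1)$ and $t\le T$, we have $s_t\le2\alpha\varepsilon nT\le s_*$. Hence $|f'(s_t)|=2\varepsilon$.

Otherwise, since $K\le2\max\{\sqrt nL_f,\sqrt{LM}\}$, Lemma 3.1 or Lemma 3.2 supplies a blocking instance. Only its linear terms in $z$ prevent the components from being bounded below.

There are finitely many trajectories of $T$ epochs, so all their coordinates lie in some bounded open interval. Choose a bounded smooth function $q$ that equals the identity on this interval and satisfies $|q'|\le1$ and $|q''|\le L_f/(4\sigma)$. In the linear terms, replace every $z_j$ by $q(z_j)$.

This changes neither $f$ nor the trajectories. The variance estimates remain valid because $|q'|\le1$, and each smoothness constant grows by at most $L_f/4$. Every component is now bounded below. ∎

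Theorems 2.7 and 3.3 show that, with the other parameters and $\delta$ fixed, the worst-case complexity of RR with the best constant step size is
$$
\Theta\big((\sqrt nL_f+\sqrt{LM})\,\sigma\Delta\,\varepsilon^{-3}\big)\qquad\text{as }\varepsilon\to0,
$$
with absolute implied constants. If only $L_f$ and $M$ are prescribed, taking $L=\sqrt nM$ gives the sharp coefficient $\sqrt nL_f+n^{1/4}M$. The hard instance depends on the step size. We make no optimality claim for varying step sizes or for the two $\varepsilon^{-2}$ terms in (17).
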